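# Trimming in Newsvendor Problems with Many Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the trimmed-profit newsvendor of Bertsimas and Thiele when the number of items $n$ and the number of observations $N$ both grow, with $\log n=o(N)$. Demands are independent with regular densities, and orders are not subject to a budget. We show that: (a) the out-of-sample regret has an explicit asymptotic formula, which changes regime at $n\asymp N$ and again at $n\asymp N^2$; (b) for identical items and $n=O(N^2)$, a fixed trimming factor in $(0,1)$ loses to no trimming, on its own risk criterion, once $n/N$ exceeds a constant that is at most $2/\pi$; (c) when $n\asymp N$, a rule that ranks each item's demands beats every fixed trimming factor below one for a risk-averse user; and (d) within the range $N^2\ll n\le N^{2.1}$, there is a sharp threshold of order $N^2\log N$ beyond which further trimming leaves the optimal orders exactly unchanged.

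## 1 Introduction

Bertsimas and Thiele [3] choose orders by maximizing the average of the worst historical profits, after discarding a fraction $\alpha$ of the best ones. This trimming factor is meant to set the balance between risk and return. For one item it does so transparently: the order is a historical demand whose rank is proportional to the number of scenarios kept. Their single-item experiments favor trimming 10 to 15% of the data, whatever the sample size. They also give a linear formulation for several items, in which one trimming factor governs the whole assortment. We ask: *how many items can one trimming factor control?*

Earlier work treats large assortments and limited data separately. For known, independent demand distributions, Choi, Ruszczyński and Zhao [8] approximate the risk-averse orders in closed form and show that the effect of risk aversion disappears as the number of items grows. For one item and an unknown distribution, Besbes and Mouchtaki [4] determine the exact worst-case performance of the risk-neutral sample solution, and Besbes and Rieger [5] analyze learning under conditional value-at-risk. Our regret is the post-sample regret of [5].

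Two other lines of work are close in spirit. Caccioli, Kondor and Papp [7] use the non-rigorous replica method to compute the estimation error of expected-shortfall portfolios when dimension and sample size are proportional. Ardeshir, Sanford and Hsu [1] prove that, with isotropic Gaussian features, all $N$ training points of a support vector machine become support vectors at dimension $2N\log N$. Our last threshold, like theirs, comes from the most extreme of $N$ nearly Gaussian dual variables. To our knowledge, the joint limit has not been analyzed for the trimmed newsvendor.

Under Assumption 2.1 (independent, regular demands), and without a budget constraint, we obtain four results.

1. We find the leading term of the regret for every fixed $\alpha<1$. Trimming multiplies the cost of sampling noise by $1/(1-\alpha)$ while $n\ll N^2$. This factor falls to one along an explicit curve at the scale $n\asymp N^2$.
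2. We locate the ratio $n/N$ at which trimming starts to hurt the criterion it is designed to improve, and we determine the best trimming factor when $n\asymp N$.
3. We show that, when $n\asymp N$, a closed-form ranking rule obtains the benefit of risk aversion without the additional noise.
4. For $N^2\ll n\le N^{2.1}$, we find the sharp threshold beyond which trimming a fraction $\alpha$ gives exactly the same orders as any heavier trimming, including keeping only the worst scenario.

**Structure of the paper:** Section 2 sets up the model and the basic estimates. Section 3 proves the regret formula and its consequences. Section 4 treats the exact threshold. Section 5 works through an example, and Section 6 concludes.

## 2 The Framework

### 2.1 The Model

Item $i$ has unit price $p_i$, cost $c_i$ and salvage value $s_i$. We measure it in units for which $p_i-s_i=1$, so that its critical ratio is $r_i=p_i-c_i$. The profits are
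$$\pi_i(x,d)=r_ix-(x-d)^+,\qquad \Pi(Q,D)=\sum_{i=1}^n\pi_i(Q_i,D_i).$$
The observations $d^1,\dots,d^N$ are independent copies of $D$. All limits are taken as $N\to\infty$, and the instance may depend on $N$.

**Assumption 2.1** *We have $n\to\infty$ and $\log n=o(N)$. The $D_i$ are independent and nonnegative, with continuous distribution functions $F_i$, and $r_0\le r_i\le1-r_0$ for a fixed $r_0>0$. For each $\varepsilon\in(0,1/2)$ there is an $L$, independent of $i$ and $N$, such that $[F_i^{-1}(\varepsilon),F_i^{-1}(1-\varepsilon)]\subset[0,L]$ and, on this interval, $F_i$ has an $L$-Lipschitz density with values in $[1/L,L]$.*

Gamma and lognormal demands with parameters in a compact set qualify.

Let $K$ be the number of scenarios kept, with $K/N\to a=1-\alpha\in(0,1]$. The average of the $K$ smallest profits is their minimum weighted average over
$$W=\Big\{w\in\mathbb R^N:\ 0\le w_k\le 1/K,\ \sum_kw_k=1\Big\}.$$
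The multi-item problem of [3], with continuous orders and no budget, is therefore
$$\max_{Q\ge0}\ \min_{w\in W}\ \sum_kw_k\Pi(Q,d^k).\tag{1}$$
We write $\hat Q^\alpha$, or $\hat Q$, for any optimal solution.

We evaluate an order on a fresh demand vector at a fixed level $b\in(0,1]$, which need not equal $a$. Its value, in the two standard forms (see [10]), is
$$V_b(Q)=\min_{0\le\Psi\le1/b,\ \mathbb E\Psi=1}\mathbb E[\Psi\,\Pi(Q,D)]=\sup_x\Big\{x-\tfrac1b\mathbb E(x-\Pi(Q,D))^+\Big\}.\tag{2}$$
Its regret is $R_b(Q)=\max V_b-V_b(Q)$.

We use the following notation:

| Symbol | Meaning |
|---|---|
| $q_i=F_i^{-1}(r_i)$, $f_i=F_i'(q_i)$ | the risk-neutral order and the density there |
| $\ell_i$, $\sigma_i^2$ | the mean and variance of the leftover $(q_i-D_i)^+$ |
| $\sigma^2=\sum_i\sigma_i^2$ | the variance of $\Pi(q,D)$ |
| $Z=(\Pi(q,D)-\mathbb E\Pi(q,D))/\sigma$ | the standardized profit |
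| $\xi_i=r_i-1\{D_i\le q_i\}$ | the marginal profit of item $i$ |
| $\beta_i=\mathbb E[Z\xi_i]=(1-r_i)\ell_i/\sigma$ | its covariance with $Z$ |

The values of $Z$ and $\xi_i$ in scenario $k$ are $Z_k$ and $\xi_i^k$. Three quantities govern the results:
$$A=\sum_i\frac{r_i(1-r_i)}{2f_i},\qquad B=\sum_i\frac{\beta_i^2}{2f_i},\qquad \kappa_N=\frac{2A}{N\sigma}.$$
The leftovers are uniformly bounded, and $\ell_i,\sigma_i$ are bounded away from zero. Hence $A\asymp\sigma^2\asymp n$, $B\asymp1$ and $\kappa_N\asymp\sqrt n/N$.

Let $G$ be a standard normal variable, with density $\varphi$ and $a$-quantile $z_a$. Put $\lambda_a=\varphi(z_a)/a$ and $\lambda_1=0$. We write $\langle x\rangle=N^{-1}\sum_kx_k$ and $\|\cdot\|$ for the Euclidean norm. Positive constants $c,C$ do not depend on $N$ or $i$, and "w.h.p." means with probability tending to one. The concentration inequalities and covering bounds we use can be found in [11].

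**Localization.** Fix $\varepsilon=r_0\min(a,b)/4$, let $I_i=[F_i^{-1}(\varepsilon),F_i^{-1}(1-\varepsilon)]$, and let $I=\prod_iI_i$. By Hoeffding's inequality and $\log n=o(N)$, w.h.p. every item has fewer than $r_0K$ observations on each side of $I_i$. For every $w\in W$, the slope $r_i-\sum_kw_k1\{d_i^k\le x\}$ is then positive to the left of $I_i$ and negative to its right. Thus all solutions of (1) lie in $I$ w.h.p. The same argument, with $\Psi$ in place of $w$, shows that $V_b$ is maximized in $I$.

### 2.2 The Regret of a Given Order

For a bounded function $\psi$, let $\lambda(\psi)=-\mathbb E[G\psi(G)]$.

**Lemma 2.2 (Influence of one item)**

*(a) Uniformly over monotone functions $\psi$ with a given bound, $|\mathbb E[\psi(Z)\mid D_i]-\mathbb E\psi(Z)|\le C/\sqrt n$.*

*(b) If $\psi$ is fixed, bounded and monotone, and $\mathbb E(\Psi-\psi(Z))^2\to0$, then $\sum_i(\mathbb E[\Psi\xi_i]+\lambda(\psi)\beta_i)^2\to0$.*

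**Proof:** Each item contributes $O(n^{-1/2})$ to $Z$. By the Berry–Esseen theorem, the law of $Z$ given $D_i$ is within $C/\sqrt n$ of that of $G$ in Kolmogorov distance. This gives (a).

Let $\chi$ be smooth with compact support. Expanding $\chi(Z)$ in the contribution of item $i$ gives
$$\mathbb E[\chi(Z)\xi_i]=\beta_i\mathbb E\chi'(G)+O(1/n)=-\lambda(\chi)\beta_i+O(1/n).$$
The $\xi_i$ are orthogonal with variance at most one. Hence
$$\sum_i\big(\mathbb E[(\Psi-\chi(Z))\xi_i]\big)^2\le\mathbb E(\Psi-\chi(Z))^2\to\mathbb E(\psi(G)-\chi(G))^2.$$
Letting $\chi$ approach $\psi$ in the Gaussian $L^2$ norm proves (b). □

**Lemma 2.3 (Regret expansion)** *Uniformly over $Q=q+\delta\in I$,*
$$R_b(Q)=\sum_i\frac{(f_i\delta_i+\lambda_b\beta_i)^2}{2f_i}+o(1+\|\delta\|^2)+O\Big(\sum_i|\delta_i|^3\Big).$$

**Proof:** Choose $\Psi$ attaining (2) at $q$, as a nonincreasing function of $Z$. The central limit theorem gives $\mathbb E(\Psi-1\{Z\le z_b\}/b)^2\to0$. By Lemma 2.2, the numbers $\mu_i=\mathbb E[\Psi\xi_i]$ satisfy $|\mu_i|\le C/\sqrt n$ and $\|\mu+\lambda_b\beta\|\to0$. We have
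$$\pi_i(q_i+\delta_i,D_i)-\pi_i(q_i,D_i)=\delta_i\xi_i-\int_0^{\delta_i}\big(1\{D_i\le q_i+y\}-1\{D_i\le q_i\}\big)dy,\tag{3}$$
and the integral is nonnegative. Lemma 2.2(a) therefore yields
$$\Lambda(\delta):=\mathbb E[\Psi(\Pi(Q,D)-\Pi(q,D))]=\sum_i\Big[\mu_i\delta_i-(1+O(n^{-1/2}))\int_0^{\delta_i}(F_i(q_i+y)-r_i)\,dy\Big].$$
The last integral equals $f_i\delta_i^2/2+O(|\delta_i|^3)$ and is at least $c\delta_i^2$.

The first form of (2) gives $V_b(Q)-V_b(q)\le\Lambda(\delta)$, with equality if $b=1$. For $b<1$, let $x_b$ be the $b$-quantile of $X=\Pi(q,D)$, and let $\Delta$ be $\Pi(Q,D)-X$ minus its mean. Independence gives $\mathbb E\Delta^2\le\|\delta\|^2$. Pointwise,
$$(x_b-X-\Delta)^+\le(x_b-X)^+-b\Psi\Delta+|\Delta|\,1\{|X-x_b|\le|\Delta|\}.$$
Splitting at $|\Delta|=n^{1/6}$, the Berry–Esseen and Chebyshev inequalities bound the probability of the last event by $Cn^{-1/3}(1+\|\delta\|^2)$. The second form of (2) and the Cauchy–Schwarz inequality now give
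$$V_b(Q)-V_b(q)=\Lambda(\delta)+O\big(n^{-1/6}(1+\|\delta\|^2)\big).\tag{4}$$

A summand of $\Lambda$ can be positive only if $|\delta_i|\le C/\sqrt n$. Hence $\max\Lambda\le\sum_i\mu_i^2/(2f_i)+o(1)$. Taking $\delta_i=\mu_i/f_i$ in (4) gives a matching lower bound, so $\max V_b-V_b(q)=B\lambda_b^2+o(1)$. Subtract (4) and complete the square. □

### 2.3 Weighted Quantiles

For given scenario weights, each optimal order is a weighted quantile. We linearize it in the manner of Bahadur [2]. The weights in (1) depend on all the data, so we need bounds that hold for all weights at once.

Put $\zeta=(1/N+1/n)^{1/2}$ and $\eta=\zeta^{2/3}$. For $w\in\mathbb R^N$, define
$$\mathcal E_i(w,u)=\sum_kw_k\big(1\{F_i(d_i^k)\le u\}-u\big),\qquad Y_i(w)=-\mathcal E_i(w,r_i)=\sum_kw_k\xi_i^k,$$
$$|w|_i=\sup_{0\le u\le1}|\mathcal E_i(w,u)|,\qquad |w|_i'=\sup_{|u-r_i|\le\eta}|\mathcal E_i(w,u)+Y_i(w)|,\qquad e_i(w)=|w|_i'+\frac{|w|_i^2}{\eta}.$$
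Both $|\cdot|_i$ and $|\cdot|_i'$ are seminorms, and $|\cdot|_i'\le2|\cdot|_i$.

**Lemma 2.4 (Fluctuations)**

*(a) For deterministic $w$ and $p\ge2$, $(\mathbb E|w|_i^p)^{1/p}\le C\sqrt p\,\|w\|$.*

*(b) W.h.p., $\sum_i|w|_i^2\le C(n+N)\|w\|^2$ for all $w\in\mathbb R^N$.*

*(c) Let $w$ be a deterministic point of $W$, or let $w_k=\psi(Z_k)/N$ with $\psi$ fixed, bounded and monotone. Then $\mathbb E|w|_i^4\le C\zeta^4$ and $\mathbb Ee_i(w)^2\le C\zeta^{8/3}$.*

**Proof:** In (a) and (c), the pairs $(w_k,d_i^k)$ are independent across $k$. Let $M(u)$ be $\sum_kw_k1\{F_i(d_i^k)\le u\}$ minus its mean. The centered part of $\mathcal E_i(w,u)$ is $M(u)-uM(1)$.

Symmetrize and condition on the data. The supremum of the symmetrized process is the largest absolute partial sum of the randomly signed $w_k$, taken in the order of the $d_i^k$. The Doob and Khintchine inequalities give (a), and give $\mathbb E\sup|M|^4\le C/N^2$ in case (c). Applied to the observations with $|F_i(d_i^k)-r_i|\le\eta$, they give in case (c)
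$$\mathbb E\sup_{|u-r_i|\le\eta}|M(u)-M(r_i)|^2\le C\eta/N.$$
The mean of $\mathcal E_i$ is zero for deterministic $w$. For $w_k=\psi(Z_k)/N$, Lemma 2.2(a) shows that it is $O(n^{-1/2})$ and varies by $O(\eta n^{-1/2})$ on $|u-r_i|\le\eta$. Thus $\mathbb E|w|_i^4\le C\zeta^4$ and $\mathbb Ee_i^2\le C(\eta\zeta^2+\zeta^4/\eta^2)$, which proves (c).

For a fixed unit vector $w$, (a) gives $\mathbb E\exp(c|w|_i^2)\le2$. Independence across items gives $P(\sum_i|w|_i^2>x)\le2^ne^{-cx}$. Take $x=C(n+N)$ and a union bound over a $1/2$-net of the sphere with at most $5^N$ points. Since $(\sum_i|\cdot|_i^2)^{1/2}$ is a seminorm, its maximum on the sphere is at most twice its maximum on the net. This proves (b). □

For $w\in W$, define the gain from reoptimizing item $i$:
$$g_i(w)=\max_{x\in I_i}\sum_kw_k\big[\pi_i(x,d_i^k)-\pi_i(q_i,d_i^k)\big].$$

**Lemma 2.5 (Linearization)** *Let $w\in W$, let $q_i+\delta_i$ be any maximizer in $g_i(w)$, and let $w'\in\mathbb R^N$. For large $N$:*

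*(a) $|\delta_i|\le C|w|_i$ and $0\le g_i(w)\le C|w|_i^2$;*

*(b) $|g_i(w)-Y_i(w)^2/(2f_i)|\le C|w|_i\,e_i(w)$;*

*(c) $|f_i\delta_i-Y_i(w')|\le C(|w-w'|_i+e_i(w'))$.*

**Proof:** The slope at $q_i+y$ is $r_i-u-\mathcal E_i(w,u)$, where $u=F_i(q_i+y)$. A maximizer therefore has $|u-r_i|\le|w|_i$, and (a) follows.

Suppose $|w|_i\le c\eta$ with $c$ small. For $|y|\le C|w|_i$, a range containing both $\delta_i$ and $Y_i(w)/f_i$, the slope equals
$$Y_i(w)-f_iy+O(|w|_i'+|w|_i^2).$$
Integration gives (b). The one-sided slopes at $\delta_i$ straddle zero, so
$$|f_i\delta_i-Y_i(w)|\le C\big(|w|_i'+\min(|w|_i,|w|_i^2/\eta)\big).$$
If $|w|_i>c\eta$, both this inequality and (b) follow from (a). Finally, $x\mapsto\min(x,x^2/\eta)$ is 2-Lipschitz on $[0,\infty)$, so the triangle inequality gives (c). □

## 3 The Value of Trimming

### 3.1 The Regret of the Trimmed Solution

Assume $\kappa_N\to\kappa\in[0,\infty]$, which always holds along subsequences. If $a=1$ or $\kappa=\infty$, let $\psi\equiv1$. Otherwise let
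$$\psi(z)=\begin{cases}1\{z\le t\}/a,&\kappa=0,\\ \min\{(t-z)^+/\kappa,\ 1/a\},&0<\kappa<\infty,\end{cases}\tag{5}$$
where $t$ is determined by $\mathbb E\psi(G)=1$. Define $m(\kappa,a)=\mathbb E\psi(G)^2$.

Let $\hat w$ minimize over $W$ the dual function
$$\max_{Q\in I}\sum_kw_k\Pi(Q,d^k)=\mathbb E\Pi(q,D)+\sigma\sum_kw_kZ_k+\sum_ig_i(w).\tag{6}$$
By localization and the minimax theorem, w.h.p. $(\hat Q,\hat w)$ is a saddle point for every solution $\hat Q$ of (1). In particular, $\hat Q_i$ is a maximizer in $g_i(\hat w)$. We write $v=Nw$ and $\hat v=N\hat w$.

**Theorem 3.1 (The regret formula)** *Under Assumption 2.1, let $a,b\in(0,1]$ and $\kappa_N\to\kappa$. Then:*

*(a) $\langle(\hat v-\psi(Z))^2\rangle\to0$ in probability.*

*(b) Every solution of (1) satisfies*
$$R_b(\hat Q)=B(\lambda_a-\lambda_b)^2+m(\kappa,a)\frac AN+o_P\Big(1+\frac nN\Big).\tag{7}$$

**Proof:** (a) We first replace $\sum_ig_i(w)$ by $A\|w\|^2$. If $n<N^{3/2}$, Lemmas 2.4(b) and 2.5(a) show that w.h.p. both are $O(1+n/N)=o(\sigma)$, uniformly on $W$.

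Suppose $n\ge N^{3/2}$ and fix $w\in W$. Since $\mathbb EY_i(w)^2=r_i(1-r_i)\|w\|^2$, Lemmas 2.4(c) and 2.5(b) give
$$\sum_i\mathbb Eg_i(w)=A\|w\|^2+O(nN^{-7/6}).$$
The variables $Ng_i(w)$ are independent and, by Lemmas 2.4(a) and 2.5(a), uniformly subexponential. By Bernstein's inequality, $\sum_ig_i(w)$ deviates from its mean by more than $nN^{-7/6}$ with probability at most $2\exp(-cN^{7/6})$. Each $g_i$ is $C$-Lipschitz in the $\ell_1$ norm, and $W$ has an $\ell_1$-net of mesh $N^{-2}$ with $\exp(O(N\log N))$ points. Hence w.h.p.
$$\sup_{w\in W}\Big|\sum_ig_i(w)-A\|w\|^2\Big|\le CnN^{-7/6}.\tag{8}$$

Dividing (6) by $\sigma$, we see that $\hat v$ minimizes
$$J(v)=\langle vZ\rangle+\frac{\kappa_N}2\langle v^2\rangle\quad\text{subject to}\quad0\le v_k\le N/K,\ \ \langle v\rangle=1,\tag{9}$$
up to an error $o_P(1+\kappa_N)$.

If $a=1$, feasibility gives $\langle(\hat v-1)^2\rangle\le N/K-1\to0$. If $\kappa=\infty$, comparison with $v\equiv1$ gives $\kappa_N\langle(\hat v-1)^2\rangle\le O_P(1)+o_P(\kappa_N)$.

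In the remaining case, put $\bar v_k=\psi(Z_k)$. Since $\langle\bar v\rangle\to1$ in probability and $N/K\to1/a>1$, a uniformly $o_P(1)$ change makes $\bar v$ feasible. Therefore $J(\hat v)\le J(\bar v)+o_P(1)$. For $x\in[0,1/a]$, definition (5) gives
$$(z-t)(x-\psi(z))+\frac\kappa2(x^2-\psi(z)^2)\ \ge\ \begin{cases}\frac\kappa2(x-\psi(z))^2,&\kappa>0,\\ |z-t|\,|x-\psi(z)|,&\kappa=0.\end{cases}$$
Take $z=Z_k$ and $x=\min(\hat v_k,1/a)$, and average over $k$. The left side is at most $o_P(1)$. This proves (a) for $\kappa>0$. It also does so for $\kappa=0$, because the empirical distribution of the $Z_k$ tends to the normal law, which has no atom at $t$.

(b) Put $T=1+n/N=n\zeta^2$, $\bar w_k=\psi(Z_k)/N$, $Y_i=Y_i(\bar w)$ and $\delta=\hat Q-q$. Part (a) and Lemmas 2.4 and 2.5(c) give, w.h.p.,
$$\sum_i(f_i\delta_i-Y_i)^2\le C(n+N)\|\hat w-\bar w\|^2+C\sum_ie_i(\bar w)^2=o_P(T).\tag{10}$$
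Also $\mathbb E\|Y\|^2\le CT$ and $\mathbb E\sum_i|Y_i|^3\le Cn\zeta^3=o(T)$. Since $\delta_i$ and $Y_i$ are bounded, (10) implies $\|\delta\|^2=O_P(T)$ and $\sum_i|\delta_i|^3=o_P(T)$. With $\|x\|_f^2=\sum_ix_i^2/(2f_i)$, Lemma 2.3 yields
$$R_b(\hat Q)=\|Y+\lambda_b\beta\|_f^2+o_P(T).$$

Write $Y=\mathbb EY+N^{-1}\sum_ky_k$, where $y_k=\psi(Z_k)\xi^k-\mathbb EY$. Lemma 2.2(b) gives
$$\|\mathbb EY+\lambda_b\beta\|_f^2=B(\lambda(\psi)-\lambda_b)^2+o(1).$$
The $y_k$ are independent and centered, with $\|y_k\|^2\le Cn$. Their covariance matrix is at most $C$ times the identity, because $\psi$ is bounded and the $\xi_i$ are orthogonal. The cross term is thus $O_P(N^{-1/2})$.

Lemma 2.2(a), applied to $\psi^2$, gives $\mathbb E\|y_k\|_f^2=m(\kappa,a)A+o(n)$. Separating diagonal and off-diagonal terms,
$$\operatorname{Var}\Big\|\frac1N\sum_ky_k\Big\|_f^2\le C\,\frac{Nn^2+N^2n}{N^4}=o(T^2).$$
This proves (7) with $\lambda(\psi)$ in place of $\lambda_a$. The two are equal if $\kappa=0$. If $\kappa>0$, then $T\to\infty$ and the difference is absorbed in the error term. □

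**Remarks:**

- The first term of (7) is the cost of trimming at the wrong risk level. The second is the cost of sampling noise.
- For $a<1$, the factor $m(\kappa,a)$ decreases strictly from $m(0,a)=1/a$ to $m(\infty,a)=1$. Indeed, for finite $\kappa$, $\psi$ uniquely minimizes $\mathbb E[G\psi(G)+\kappa\psi(G)^2/2]$ among functions with mean one and values in $[0,1/a]$. Adding the optimality inequalities for two values of $\kappa$ gives strict monotonicity, and $m>1$ because $\psi$ is not constant.
- All scenarios with $0<\hat w_k<1/K$ earn the same profit, by complementary slackness. For $a<1$, part (a) shows that a positive fraction of the scenarios tie when $\kappa>0$, and all but $o_P(N)$ tie when $\kappa=\infty$.

**Comparison with the single-item solution:** Theorem 4.3(b) of [3] assigns item $i$ the single-item rank $\lceil r_iK\rceil$ when the budget is slack. Read as a rank among all $N$ observations, this cannot hold here for $a<1$. It would put each order near $F_i^{-1}(ar_i)$, whereas $\|\hat Q-q\|^2=o_P(n)$. The trimmed mean couples the items even when the budget does not.

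### 3.2 The Choice of the Trimming Factor

Call $n_*=A/B$ the effective number of items. The Cauchy–Schwarz inequality gives $\beta_i^2\le r_i(1-r_i)\sigma_i^2/\sigma^2$, so $n_*\ge\sigma^2/\max_i\sigma_i^2$. In particular, $n_*\ge n$ for identical items.

**Theorem 3.2 (When trimming helps)** *Under Assumption 2.1, let $a,b\in(0,1)$ and define*
$$\tau_a=\frac{\varphi(z_a)^2}{a(1-a)}.$$

*(a) Suppose $n_*/N\to\tau<\infty$. W.h.p., $V_a(\hat Q^\alpha)>V_a(\hat Q^0)$ if $\tau<\tau_a$, and $V_a(\hat Q^\alpha)<V_a(\hat Q^0)$ if $\tau>\tau_a$. Moreover, $\tau_a\le2/\pi$.*

*(b) If $n/N\to\infty$ and $\kappa_N\to\kappa$, then $R_b(\hat Q^\alpha)/R_b(\hat Q^0)\to m(\kappa,a)$ in probability. The limit exceeds one whenever $\kappa<\infty$.*

*(c) If $n_*/N\to\tau\in(0,\infty)$, the limit of $R_b(\hat Q^\alpha)/B$ is minimized at a unique retained fraction $a^*\in(b,1)$. It solves*
$$2(\lambda_b-\lambda_a)(az_a+\varphi(z_a))=\tau,\tag{11}$$
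*and $\log(1-a^*)\sim-\tau^2/(8\lambda_b^2)$ as $\tau\to\infty$.*

**Proof:** (a) Here $\kappa=0$. Applying (7) to both solutions gives
$$V_a(\hat Q^\alpha)-V_a(\hat Q^0)=B\Big(\lambda_a^2-\tau\frac{1-a}a\Big)+o_P(1),$$
and the bracket has the sign of $\tau_a-\tau$. A centered square of half-side $|z_a|$ lies in the disk of radius $\sqrt2|z_a|$. Comparing their standard Gaussian measures gives $(2a-1)^2\le1-e^{-z_a^2}$, which is $\tau_a\le2/\pi$.

(b) The second term of (7) dominates.

(c) The limit is $(\lambda_a-\lambda_b)^2+\tau/a$. Since $d\lambda_a/da=-(z_a+\lambda_a)/a$, its derivative has the sign of the left side of (11) minus $\tau$. The factor $az_a+\varphi(z_a)=\mathbb E(z_a-G)^+$ is positive and increasing. The left side of (11) is therefore nonpositive for $a\le b$, and increases from $0$ to $\infty$ on $(b,1)$. As $\tau\to\infty$, (11) gives $z_{a^*}\sim\tau/(2\lambda_b)$, and the normal tail estimate completes the proof. □

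### 3.3 A Ranking Rule

The factor $1/a$ in the noise can be avoided. The idea of correcting each risk-neutral order by a term of order $n^{-1/2}$ is due to Choi et al. [8]. We estimate such a correction from the data.

Let $\hat q_i$ be the $\lceil Nr_i\rceil$-th smallest demand for item $i$. Let $\hat\ell_i$ and $\hat\sigma_i^2$ be the sample mean and variance of $(\hat q_i-d_i^k)^+$. Define $\tilde Q_i$ as the historical demand for item $i$ of rank
$$\Big\lceil N(r_i-\gamma_i)\Big\rceil,\qquad\gamma_i=\lambda_b\frac{(1-r_i)\hat\ell_i}{(\sum_j\hat\sigma_j^2)^{1/2}}.\tag{12}$$
Use rank one if this expression is undefined or smaller than one.

**Theorem 3.3 (The ranking rule)** *Under Assumption 2.1, $R_b(\tilde Q)=A/N+o_P(1+n/N)$. If $b<1$ and $n\asymp N$, then for each fixed $\alpha\in[0,1)$, w.h.p. $V_b(\tilde Q)>V_b(\hat Q^\alpha)$.*

**Proof:** Let $w_k=1/N$. Lemma 2.4(a) and $\log n=o(N)$ give $\max_i|w|_i=o_P(1)$. Thus $\hat q_i$ is consistent uniformly in $i$. So are $\hat\ell_i$ and $\hat\sigma_i^2$, which are built from empirical integrals of bounded monotone functions. Hence $\max_i|\gamma_i-\lambda_b\beta_i|=o_P(n^{-1/2})$, and $\tilde Q\in I$ w.h.p.

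The function $u+\mathcal E_i(w,u)$ crosses the level $r_i-\gamma_i$ at $u_i=F_i(\tilde Q_i)$. Therefore $|u_i-r_i|\le|w|_i+\gamma_i$. When this bound is below $\eta$, we also have $|u_i-r_i+\gamma_i-Y_i(w)|\le|w|_i'$. In either case, w.h.p. for all $i$,
$$|f_i(\tilde Q_i-q_i)+\gamma_i-Y_i(w)|\le C\Big(|w|_i'+\frac{(|w|_i+\gamma_i)^2}\eta\Big)\le C(e_i(w)+\zeta^{4/3}).$$
So the left side of (10) is again $o_P(T)$, with $\delta=\tilde Q-q$ and with $Y(w)-\lambda_b\beta$ in place of $Y$. The rest of that proof, for $\psi\equiv1$, gives
$$R_b(\tilde Q)=\|Y(w)\|_f^2+o_P(T)=A/N+o_P(T).$$

When $n\asymp N$, (7) exceeds this by $B(\lambda_a-\lambda_b)^2+(1/a-1)A/N+o_P(1)$. For $b<1$, the deterministic part is bounded away from zero. □

## 4 Saturation of the Trimming Factor

For $n\gg N^2$, Theorem 3.1 shows that all fixed trimming factors below one have the same regret to first order. We now determine when heavier trimming gives *exactly* the same orders. Throughout this section,
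$$a\in(0,1),\qquad n/N^2\to\infty,\qquad n\le N^{2.1}.\tag{13}$$
Thus $\kappa_N\to\infty$ and $\kappa_N^2\le CN^{0.1}$. We write $[x]$ for the projection of $x$ onto $[0,N/K]$.

We must now control every weight $\hat v_k$, and not only their average behavior. The obstacle is that a quantile with equal weights reacts to a change in one weight by jumps. We show that the optimal weights are just uneven enough to smooth out these jumps.

### 4.1 The Historical Profits at the Optimum

Call $w\in W$ *spread* if there are at least $N/10$ disjoint pairs $(j,j')$ with $1/\kappa_N\le v_j-v_{j'}\le5/\kappa_N$.

**Lemma 4.1 (Spread weights)** *W.h.p., $\hat w$ is spread.*

**Proof:** The exact minimizer of (9) is $v_k^*=[t-Z_k/\kappa_N]$ for some $t$. Since $\langle v^*\rangle=1$ and $\langle|Z|\rangle/\kappa_N=o_P(1)$, we have $t\to1$ in probability. So w.h.p. no coordinate with $|Z_k|\le2$ is altered by the projection.

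Because $P(1\le G\le2)>1/8$, w.h.p. there are at least $N/8$ disjoint pairs with $Z_j\in[-2,-1]$ and $Z_{j'}\in[1,2]$. These have $v_j^*-v_{j'}^*\in[2/\kappa_N,4/\kappa_N]$.

By (8), $J(\hat v)-J(v^*)\le C\kappa_NN^{-1/6}$ w.h.p. Strong convexity gives $\langle(\hat v-v^*)^2\rangle\le CN^{-1/6}=o(\kappa_N^{-2})$. Only $o(N)$ coordinates can therefore differ by more than $1/(2\kappa_N)$. □

The next proof follows the Fourier argument for the non-lattice local limit theorem; see [9, Section 3.5].

**Lemma 4.2 (Smoothing)** *Let $w$ be deterministic and spread. Let $S(x)=\sum_jv_j1\{d_i^j\le x\}$, where at most one index is omitted from the sum. Let $\chi$ be a fixed continuous function on $[0,1]$. Uniformly over $w$, $i$, the omitted index and intervals $\Omega\subset[-2/a,2/a]$,*
$$N\int_{I_i}\chi(F_i(x))\,P(S(x)-Nr_i\in\Omega)\,dx=\frac{\chi(r_i)|\Omega|}{f_i}+o(1).$$

**Proof:** It suffices to treat an arbitrary sequence of choices of $w$, $i$ and the omitted index. Put $u=F_i(x)$ and $r=r_i$. Then $S$ is a weighted sum of independent Bernoulli($u$) variables, with mean $uN+O(1)$ and variance $s_u^2=u(1-u)\sum_jv_j^2\asymp N$.

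By Hoeffding's inequality, the range $|u-r|>N^{-1/3}$ contributes $o(1)$. On the remaining range, $\chi(u)/F_i'(x)=\chi(r)/f_i+o(1)$. We must therefore show that $\nu_N(\Omega)-|\Omega|\to0$ uniformly, where
$$\nu_N(\cdot)=N\int_{|u-r|\le N^{-1/3}}P(S-Nr\in\cdot)\,du.$$

For a small fixed $\omega_0$ and $|\omega|\le\omega_0$, expanding the logarithm of the characteristic function gives
$$\big|\mathbb Ee^{\mathrm i\omega(S-\mathbb ES)}-e^{-s_u^2\omega^2/2}\big|\le CN|\omega|^3e^{-cN\omega^2}.$$
For all $\omega$, we have $|\mathbb Ee^{\mathrm i\omega S}|\le\exp(-c\sum_j\sin^2(\omega v_j/2))$. Apply $\sin^2x+\sin^2y\ge\frac12\sin^2(x-y)$ to the pairs that make $w$ spread. On any fixed range $\omega_0\le|\omega|\le\omega_1$, this gives
$$|\mathbb Ee^{\mathrm i\omega S}|\le\exp(-cN/\kappa_N^2)\le\exp(-cN^{0.9}).$$

Let $h_0(x)=(1-\cos ax)/x^2$, and let $h(x)=e^{\mathrm iyx}h_0(x)$ for a fixed real $y$. The Fourier transform of $h$ is Lipschitz with compact support. Fourier inversion and the two estimates above give, uniformly in $u$,
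$$\mathbb Eh(S-Nr)=\Big(\int h\Big)\frac1{s_u}\varphi\Big(\frac{\mathbb ES-Nr}{s_u}\Big)+O(1/N).$$
Multiply by $N$ and integrate over $|u-r|\le N^{-1/3}$. Since $s_u/s_r\to1$ uniformly there, we obtain $\int h\,d\nu_N\to\int h$.

By Lévy's continuity theorem, $h_0\,d\nu_N$ converges weakly to $h_0\,dx$. The limit has no atoms, and $h_0$ is positive and continuous on a neighborhood of $[-2/a,2/a]$. Uniform convergence over subintervals follows. □

**Lemma 4.3 (Historical profits)** *There is a random number $\Pi_0$ such that, uniformly over $k$ and over the solutions $\hat Q$ of (1),*
$$\Pi(\hat Q,d^k)=\Pi_0+\sigma(Z_k+\kappa_N\hat v_k)+o_P(\sigma\kappa_N).\tag{14}$$

**Proof:** Note that $\sigma\kappa_N\asymp n/N$ and $\sqrt n=o(n/N)$. Fix a deterministic spread $w$. Let $Q_i(y)$ be the projection onto $I_i$ of $\inf\{x:\sum_kw_k1\{d_i^k\le x\}\ge y\}$, and put
$$\Delta_{ik}=\pi_i(Q_i(r_i),d_i^k)-\pi_i(q_i,d_i^k),\qquad\Gamma_i=Q_i(r_i+N^{-2})-Q_i(r_i-N^{-2}).$$

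*1. Means.* We exchange one observation with an independent copy, as in stability analysis [6]. Let $\bar\Delta_i=\mathbb E[\pi_i(Q_i(r_i),D_i)-\pi_i(q_i,D_i)]$ for a fresh $D_i$. This number does not depend on $k$.

Condition on all observations of item $i$ except $d=d_i^k$, and let $S$ omit index $k$. Then $Q_i(r_i)$ is the projection $p(d)$ of $d$ onto an interval $[x_-,x_+]$. Up to endpoints, this interval is
$$\{x\in I_i:\ -v_k\le S(x)-Nr_i<0\}.$$
Let $d'$ be an independent copy of $d$. If $d<d'$, the function $\pi_i(\cdot,d')-\pi_i(\cdot,d)$ has slope one on $(d,d')$, and $(p(d),p(d'))\subset(d,d')$. By symmetry,
$$\mathbb E[\pi_i(p(d),d)-\pi_i(p(d),d')]=\tfrac12\mathbb E|p(d)-p(d')|=\int_{x_-}^{x_+}F_i(1-F_i)\,dx.$$
Remove the conditioning and apply Lemma 4.2 with $\chi(u)=u(1-u)$ and $\Omega=[-v_k,0)$:
$$\mathbb E\Delta_{ik}=\bar\Delta_i+r_i(1-r_i)w_k/f_i+o(1/N).$$
Hence $\rho_{ik}=\Delta_{ik}-Y_i(w)\xi_i^k/f_i$ has mean $\bar\Delta_i+o(1/N)$. Lemma 4.2 with $\chi\equiv1$ and $\Omega=[-1/N,1/N)$ gives $\mathbb E\Gamma_i=o(1/N)$. These estimates are uniform in $w$, $i$ and $k$.

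*2. Concentration.* Both $|\rho_{ik}|$ and $\Gamma_i$ are at most $C(|w|_i+N^{-2})$. With $\delta_i=Q_i(r_i)-q_i$, (3) gives
$$|\rho_{ik}|\le|\delta_i-Y_i(w)/f_i|+|\delta_i|\,1\{|d_i^k-q_i|\le|\delta_i|\}.$$
Since $\mathbb E\delta_i^2\le C/N$, splitting at $|\delta_i|=N^{-1/3}$ shows that the last event has probability at most $CN^{-1/3}$. Lemmas 2.4(c) and 2.5(c), together with the Cauchy–Schwarz inequality, give $\mathbb E|\rho_{ik}|\le CN^{-2/3}$.

Let $x_i$ stand for either $\sqrt N\rho_{ik}$ or $\sqrt N\Gamma_i$. These variables are independent across $i$ and uniformly subgaussian, with $\mathbb E|x_i|\le CN^{-1/6}$. Therefore
$$\mathbb E[x_i^2e^{|x_i|}]\le(\mathbb E|x_i|)^{1/2}\big(\mathbb E[|x_i|^3e^{2|x_i|}]\big)^{1/2}\le CN^{-1/12}.$$
It follows that $\log\mathbb Ee^{y(x_i-\mathbb Ex_i)}\le Cy^2N^{-1/12}$ for $|y|\le1$. The Chernoff bound with $y=\pm cN^{1/12}\sqrt{N/n}$ gives
$$P\Big(\Big|\sum_i(x_i-\mathbb Ex_i)\Big|>\sqrt{nN}\Big)\le2\exp(-cN^{13/12}).$$
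Choose a net of the spread vectors, consisting of spread vectors, with $\ell_1$-mesh below $N^{-2}$ and $\exp(O(N\log N))$ points. W.h.p., for every net point $w$ and every $k$,
$$\sum_i\rho_{ik}=\sum_i\bar\Delta_i+o(n/N),\qquad\sum_i\Gamma_i=o(n/N).\tag{15}$$

*3. The linear part.* The matrix with entries $M_{kl}=\sum_i\xi_i^k\xi_i^l/f_i$ has mean $2A\,\mathrm{Id}$. For a unit vector $y$, $y^\top My$ is a sum of $n$ independent, uniformly subexponential variables. Bernstein's inequality and a $1/4$-net of the sphere give $\|M-2A\,\mathrm{Id}\|_{\rm op}\le C\sqrt{nN}$ w.h.p. Hence, for all $w\in W$ and all $k$,
$$\sum_iY_i(w)\xi_i^k/f_i=(Mw)_k=2Aw_k+O(\sqrt n).\tag{16}$$

*4. Conclusion.* By Lemma 4.1, w.h.p. some net point $w$ has $\|w-\hat w\|_1<N^{-2}$. The two weighted distribution functions of each item then differ by less than $N^{-2}$. Every maximizer in $g_i(\hat w)$ therefore lies between $Q_i(r_i-N^{-2})$ and $Q_i(r_i+N^{-2})$, so $|\hat Q_i-Q_i(r_i)|\le\Gamma_i$. Since $\pi_i$ is 1-Lipschitz in the order, (15) and (16) give
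$$\Pi(\hat Q,d^k)-\Pi(q,d^k)=\sum_i\bar\Delta_i+2A\hat w_k+o(n/N).$$
As $2A\hat w_k=\sigma\kappa_N\hat v_k$, this is (14). □

### 4.2 The Sharp Threshold

**Theorem 4.4 (Saturation)** *Suppose Assumption 2.1 and (13) hold, and*
$$\frac{\kappa_N}{\sqrt{2\log N}}\to\theta\in[0,\infty].$$
*Put $\theta_\alpha=(1-\alpha)/\alpha$.*

*(a) If $\theta>\theta_\alpha$, then w.h.p. the set of optimal orders is the same for all numbers of retained scenarios $K'\in\{1,\dots,K\}$.*

*(b) If $\theta<\theta_\alpha$, then for each fixed $\alpha'\in(\alpha,1)$, w.h.p. no order is optimal for both $\alpha$ and $\alpha'$.*

*(c) If $\theta>\max(1,\theta_\alpha)$, then w.h.p. every optimal order earns exactly the same profit in all $N$ scenarios. If $\theta<\max(1,\theta_\alpha)$, then w.h.p. none does.*

**Proof:** Let $\Pi_{(K)}$ be the $K$-th smallest historical profit of $\hat Q$, and put $y_k=(\Pi(\hat Q,d^k)-\Pi_{(K)})/(\sigma\kappa_N)$. By (14), for some $t$ and uniformly in $k$,
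$$y_k=\hat v_k-(t-Z_k/\kappa_N)+o_P(1).$$
Complementary slackness gives $\hat v_k=0$ if $y_k>0$ and $\hat v_k=N/K$ if $y_k<0$. Equivalently, $\hat v_k=[\hat v_k-y_k]$. Thus $\hat v_k=[t-Z_k/\kappa_N]+o_P(1)$, and averaging over $k$ shows that $t\to1$ in probability. Uniformly in $k$, therefore,
$$\hat v_k=[1-Z_k/\kappa_N]+o_P(1),\qquad y_k=\hat v_k-(1-Z_k/\kappa_N)+o_P(1).\tag{17}$$
The Berry–Esseen error for $Z$ is $O(n^{-1/2})=o(1/N)$. Both $\max_kZ_k$ and $-\min_kZ_k$ are consequently $(1+o_P(1))\sqrt{2\log N}$. The extreme values of $1-Z_k/\kappa_N$ thus tend to $1\pm1/\theta$. Note that $1+1/\theta<1/a$ exactly when $\theta>\theta_\alpha$.

(a) By (17), w.h.p. $\hat w_k<1/K$ for every $k$. No scenario can then have $y_k<0$, so the average of the $K$ smallest profits of $\hat Q$ equals its smallest profit.

For any order, the average of the $K'$ smallest profits is nondecreasing in $K'$. For $K'\le K$, the optimal value is therefore at most that for $K$, and $\hat Q$ attains it. Conversely, an order attaining this value for $K'$ attains at least this value for $K$. The solution sets coincide.

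(b) Let $\hat v'$ be the weights for $a'=1-\alpha'$. If the two problems shared a solution, (14) would make $\hat v_k-\hat v_k'$ constant in $k$ up to $o_P(1)$. Both vectors have average one, so $\max_k|\hat v_k-\hat v_k'|$ would be $o_P(1)$. But at the scenario with the smallest $Z_k$, (17) gives
$$\hat v_k\to1/a,\qquad\hat v_k'\to\min(1+1/\theta,\,1/a')>1/a.$$

(c) If $\theta>\max(1,\theta_\alpha)$, (17) gives $0<\hat v_k<N/K$ for all $k$ w.h.p., so every $y_k$ is zero. If $\theta<\max(1,\theta_\alpha)$, w.h.p. some $1-Z_k/\kappa_N$ lies outside $[0,1/a]$ by a fixed margin. By (17), the corresponding $y_k$ is nonzero. □

**Remark:** For identical items with a fixed distribution, the condition $\theta=\theta_\alpha$ reads
$$n\sim2\Big(\frac{1-\alpha}{\alpha}\cdot\frac{f_1\sigma_1}{r_1(1-r_1)}\Big)^2N^2\log N.$$

## 5 An Example and a Summary of Insights

Take identical items with $r_i=1/2$ and demand uniform on $[0,1]$. Then $A=n/8$, $\sigma^2=5n/192$ and $B=3/40$, so $n_*=5n/3$. For $\alpha=0.1$ we have $\tau_a\approx0.342$. The theorems give the following asymptotic picture, with performance measured at the matching level $b=0.9$.

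| Number of items | Effect of trimming 10% of the data |
|---|---|
| $n/N$ below about $0.205$ | Better than no trimming |
| $n/N$ above about $0.205$, and bounded | Worse than no trimming |
| $N\ll n\ll N^2$ | Regret multiplied by $10/9$ |
| $n\asymp N^2$ | Regret multiplied by $m(\kappa,0.9)\in(1,10/9)$ |
| $n\gg N^2$ | No first-order effect on the regret |
| $n/(N^2\log N)$ above $67.5$, with $n\le N^{2.1}$ | Same orders as keeping only the worst scenario |

With many independent items, the trimming factor should thus depend on the amount of data. When $n\asymp N$, it is best to trim less than the target risk level suggests, and the best amount falls off like a Gaussian tail in $n_*/N$.

## 6 Conclusions

With independent demands, the gain from adjusting orders for risk stays bounded as the assortment grows, while the cost of sampling noise grows like $n/N$. A fixed trimming factor therefore stops paying for itself at a constant value of $n/N$. At the scale $N^2$, the orders are flexible enough to equalize a positive fraction of the historical profits. At the scale $N^2\log N$, further trimming ceases to affect them.

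The results are asymptotic, and they do not cover common demand shocks or binding budgets. We proved exact saturation only for $n\le N^{2.1}$, because our proof needs the optimal weights to be sufficiently uneven. Its extent for larger assortments remains open.
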